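# Minimum covers and maximum packings when no block design exists

Claude

*Autonomous unpublished manuscript*

**1.** Fix integers $k>t\ge2$ and $\alpha\ge1$, and call the $k$-subsets of a set of $v$ points *blocks*. A family of blocks is an *$\alpha$-cover* if every $t$-set lies in at least $\alpha$ of its members, and an *$\alpha$-packing* if every $t$-set lies in at most $\alpha$. Write $C_\alpha(v,k,t)$ for the size of a minimum $\alpha$-cover and $D_\alpha(v,k,t)$ for the size of a maximum $\alpha$-packing.

Theorem 1 gives an explicit number $L_0$ which equals $C_\alpha(v,k,t)$ for every large $v$ outside certain "critical" congruence classes. For fixed $t$ and $\alpha$, the proportion of critical classes tends to zero as $k$ grows. Theorem 2 is the corresponding result for packings, under the further hypothesis that $k-t+1$ does not divide $\alpha(v-t+1)$. Theorem 3 shows that $C_\alpha(v,k,t)=L_0+O(v^{t-3})$ in every class when $t\ge3$. As a consequence, $C_\alpha(v,k,3)$ is eventually a polynomial on each class to a fixed modulus. Theorem 4 shows that for each $t\ge4$ this error term is attained for suitable parameters.

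These problems are instances of the integer programs studied by Edmonds [4]. His alternating trees characterize the optimal covers and packings in any family of sets, and he observes that block designs of index one, when they exist, are such optima. The question here is what the optimum is when they do not exist. It has two other familiar forms. The number $C_1(v,k,t)$ is the least number of rows in a zero-one matrix, with $v$ columns and $k$ zeroes in each row, whose Fulkerson–Ryser 1-width [5] exceeds $t$. The number $D_1(v,k,t)$ is the largest size of a binary code of length $v$, constant weight $k$ and distance at least $2(k-t+1)$.

The classical bounds are Schönheim's [14],
$$C_\alpha(v,k,t)\ge\Big\lceil \frac vk\Big\lceil\frac{v-1}{k-1}\cdots\Big\lceil\frac{\alpha(v-t+1)}{k-t+1}\Big\rceil\cdots\Big\rceil\Big\rceil ,$$
and Johnson's [11], the same expression with floors, which bounds $D_\alpha$ from above. Rödl [13] proved them asymptotically correct. Keevash [12] proved that designs exist for large $v$ whenever no rounding occurs. Glock, Kühn, Lo and Osthus [6] gave another proof, and obtained near-optimal packings with error $O(v^{t-1})$ for the other orders. For pairs, the other orders are treated by Caro and Yuster [2] and by Chee, Colbourn, Ling and Wilson [3]. For $(k,t)=(4,3)$ see [1], [9], [10]. I know of no earlier exact result for general $k$ and $t$ that applies to most orders.

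The idea is to prescribe the excess of the cover on single points, then on pairs, and so on up to $t$-sets. Each step is itself a decomposition problem. Two published theorems are used, both stated in §3. The exact values in the critical classes are not determined in general, and no estimate is made of how large $v$ must be.

**2.** Define integers $L_t,\dots,L_0$ and *remainders* $e_{t-1},\dots,e_0$ as follows. Put $L_t=\alpha$. Given $j<t$, let $s$ be the least index with $j<s<t$ and $e_s\ne0$, or $s=t$ if there is none. Call $s-j$ the *gap* at $j$. Let $L_j$ be the least integer for which
$$e_j=(k-j)L_j-(v-j)L_{j+1}$$
is either zero or at least the gap.

When all gaps are 1, $L_0$ is Schönheim's bound. For pairs, the correction for a larger gap goes back to Hanani [8].

**THEOREM 1.** *For each $t\ge2$ there is a number $E=E(t)$ with the following property. Call $e_j$ critical if the gap at $j$ is at least 2 and $0<e_j<E$. For all $k>t$ and $\alpha\ge1$,*
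$$C_\alpha(v,k,t)\ge L_0,$$
*and equality holds for every sufficiently large $v$ for which no remainder is critical.*

The number $E$ does not depend on $k$. The inequality allows repeated blocks, and the covers constructed have none.

An *$r$-graph* is an integer-valued function $X$ on the $r$-subsets of the points. It is *simple* if its values are 0 and 1, and is then identified with a family of sets. An integer also denotes the constant $r$-graph with that value. The *degree* of a set $U$ is $d_X(U)=\sum_{S\supseteq U}X(S)$, and $\partial X$ is the restriction of $d_X$ to $(r-1)$-sets. Double counting gives
$$d_{\partial X}(U)=(r-|U|)\,d_X(U)\qquad(|U|<r).\tag{1}$$

For $0\le j<s\le t$, a *tower from $j$ to $s$* is a sequence $X_{j+1},\dots,X_s$, where $X_i$ is an $i$-graph and
$$\partial X_{i+1}=(k-i)X_i\qquad(j<i<s).$$
Its *top* is $X_s$ and its *base* is $\partial X_{j+1}$. Towers may be added term by term. If the top is nonnegative, so is every term, and we call the tower nonnegative.

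**PROOF OF THE INEQUALITY.** Given an $\alpha$-cover, let $Z_i(S)$ be the number of its blocks containing the $i$-set $S$. Then $\partial Z_{i+1}=(k-i)Z_i$. In terms of the excess $X_i=Z_i-L_i$, this reads
$$\partial X_{i+1}=e_i+(k-i)X_i .\tag{2}$$

We know that $X_t\ge0$. Suppose $X_i\ge0$ for all $i>j$, and let $s-j$ be the gap at $j$. By (2), $X_{j+1},\dots,X_s$ is a nonnegative tower. For a $j$-set $U$, its base has the value
$$\partial X_{j+1}(U)=(k-j)Z_j(U)-(v-j)L_{j+1}.$$
If this value is positive, then $X_s(T)>0$ for some $T\supseteq U$. Hence $X_{j+1}$ is positive on every $(j+1)$-subset of $T$, and the value is at least $s-j$. The definition of $L_j$ now gives $Z_j(U)\ge L_j$. By induction $X_0\ge0$, which is the inequality. ∎

To obtain equality we shall solve (2) in the opposite order, starting from $X_0=0$.

**3.** From now on $v$ is sufficiently large, and implied constants do not depend on $v$. For $r\ge1$, an $r$-graph $X$ is *thin* if $d_{|X|}(U)=O(1)$ for all $(r-1)$-sets $U$. It is *sparse* if these degrees are $O(v^\theta)$ for a fixed $\theta<1$.

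For $q>r$, call $X$ *$q$-divisible* if $\binom{q-l}{r-l}$ divides $d_X(U)$ whenever $|U|=l\le r$. A *$q$-decomposition* of $X$ is a family of distinct $q$-sets, exactly $X(S)$ of which contain each $r$-set $S$.

**THEOREM A** (Glock, Kühn, Lo and Osthus). *For $q>r\ge1$ there is $\gamma>0$ such that the following holds for large $v$. Let $G$ be a $q$-divisible simple $r$-graph in which each $(r-1)$-set lies in at most $\gamma v$ non-edges. Let $\mathcal N$ be a family of $q$-sets, at most $\gamma v^{q-r}$ of which contain any given $r$-set. Then $G$ has a $q$-decomposition disjoint from $\mathcal N$.*

This is the main complex decomposition theorem [6, Theorem 4.7], applied to the sets that contain neither a non-edge of $G$ nor a member of $\mathcal N$. These sets form a supercomplex in the sense of that paper, since all the links concerned are complete up to a proportion $O(\gamma)$. The case $\mathcal N=\emptyset$ is due to Keevash [12].

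**THEOREM B** (Graver and Jurkat [7], Wilson [15]). *On at least $2r+1$ points, every $(r+1)$-divisible $r$-graph equals $\partial X$ for some $(r+1)$-graph $X$, possibly with negative values.*

We first need a way to correct degrees modulo a given number using few sets. The device is a variant of the null designs of [7] and the degree shifters of [6].

Let the points be $1,\dots,v$, and fix an integer $n$. A set $U=\{x_1<\dots<x_u\}$, possibly empty, is *standard* if $x_i\ge2i$ for all $i$. Associate further points with a standard set as follows.

For $i=1,\dots,u$ in turn, let $x_i'$ be the largest point below $x_i$ that is not in $U$ and has not yet been chosen. It exists, and $x_i-x_i'<2u$. Next, for $l=1,\dots,n$, choose the first point, cyclically from $\sum_i l^ix_i \pmod v$, that is not in $U$ and has not yet been chosen. These $n$ points form a set $N_U$.

A set is *carried by* $U$ if it consists of points of $N_U$ and at most one point from each pair $\{x_i,x_i'\}$. Then:

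(3) *The number of standard $u$-sets carrying a given set of at least $u$ points is bounded in terms of $u$ and $n$.*

Indeed, take $u$ of the given points. Up to boundedly many choices, they determine modulo $v$ the values of $u$ different forms among the $x_i$ and the $\sum_i l^ix_i$. Every minor of the matrix $(l^i)$ is nonzero, so these forms have a nonzero integer determinant of bounded size. The congruences therefore have boundedly many solutions.

For an $(r-u)$-graph $\Lambda$ on $N_U$, define an $r$-graph $U*\Lambda$. On a set $\{y_1,\dots,y_u\}\cup T$, with $y_i\in\{x_i,x_i'\}$ and $T\subseteq N_U$, its value is $(-1)^p\Lambda(T)$, where $p$ counts the primed points. Elsewhere it is zero. For every $T\subseteq N_U$,
$$d_{U*\Lambda}(\{y_1,\dots,y_u\}\cup T)=(-1)^p\,d_\Lambda(T).\tag{4}$$
All other degrees vanish, by cancellation when one of the pairs is missed. In particular $\partial(U*\Lambda)=U*\partial\Lambda$ if $u<r$. These definitions make sense for values in any abelian group.

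**LEMMA 1.** *Let $A$ be a finite abelian group with subgroups $A_0,\dots,A_r$, and let $n$ be large in terms of $r$ and $|A|$. Let $X$ be an $A$-valued $r$-graph with $d_X(T)\in A_{|T|}$ for all $T$. Then there are $\Lambda_U$, for the standard sets with $|U|<r$, such that $d_{\Lambda_U}(T)\in A_{|U|+|T|}$ for all $T$, and $X-\sum U*\Lambda_U$ has degree zero on every set of fewer than $r$ points.*

**PROOF.** For each $u<r$ and $\rho\in A$, fix an $A$-valued $(r-u)$-graph $\Lambda$ on some finite set with
$$d_\Lambda(\emptyset)=\rho,\qquad d_\Lambda(T)\in A_{u+|T|}\ \text{ for all }T,$$
provided one exists. Let $n$ bound the numbers of points of these finitely many graphs.

We make the degrees of $u$-sets zero for $u=0,1,\dots,r-1$ in turn. Order the $u$-sets so that the later of two contains the largest element of their symmetric difference. Suppose all smaller sets already have degree zero, and let $U=\{x_1<\dots<x_u\}$ be the last $u$-set of nonzero degree.

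We claim that $U$ is standard. Fix $i$, and put $f(S)=d_X(S\cup\{x_{i+1},\dots,x_u\})$ for $i$-sets $S$ of the other points. By the choice of $U$, the support of $f$ lies within $\{1,\dots,x_i\}$. For $|T|<i$, the degree $d_f(T)$ is a multiple of the degree in $X$ of a set with fewer than $u$ points, so it is zero. Inclusion and exclusion gives
$$0\ne d_X(U)=\sum_{T\subseteq\{1,\dots,x_i\}\setminus U}(-1)^{|T|}d_f(T).$$
Hence $x_i-i\ge i$, as claimed.

The graph $T\mapsto X(U\cup T)$ shows that some $\Lambda$ was fixed for $\rho=d_X(U)$. Place it on $N_U$ and subtract $U*\Lambda$ from $X$. By (4), this preserves the hypothesis on $X$ and makes the degree of $U$ zero. Among the other sets of at most $u$ points, it affects only earlier $u$-sets. So the process ends, using each $U$ at most once. ∎

Taking $A=A_l=\mathbb Z/M$ and using (3), we obtain:

(5) *For any $r$-graph $X$ and fixed $M$, there is a thin $r$-graph with values in $[0,M)$ whose degrees agree modulo $M$ with those of $X$ on all sets of fewer than $r$ points.*

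The next lemma is a greedy covering argument of a standard kind (cf. [6], [12]).

**LEMMA 2.** *Let $Y\ge0$ be a sparse $r$-graph, and $H$ a sparse simple $r$-graph containing its support. Let $\mathcal N$ be a family of $q$-sets with $O(1)$ members through each $r$-set. Each of the $Y(S)$ copies of each $r$-set $S$ can be extended to a $q$-set outside $\mathcal N$, so that the new $r$-subsets of these extensions are all distinct, lie outside $H$, and form a sparse graph.*

**PROOF.** Choose $0<\theta_0<\dots<\theta_{r-1}<1$, where $\theta_0$ serves as the exponent of sparseness for $Y$ and $H$. Extend the copies one at a time. For $1\le l<r$, call an $l$-set *full* if it lies in at least $v^{r-1-l+\theta_l}$ of the extensions chosen so far. Require that the extension of $S$ contain no full set except subsets of $S$.

An $l$-set lies in $O(v^{r-1-l+\theta_0})$ of the copies. So, for $0\le l<r$, it always lies in $O(v^{r-1-l+\theta_l})$ extensions. It follows that, for $m<l$, an $m$-set lies in $o(v^{l-m})$ full $l$-sets. Likewise, for $m<r$, an $m$-set lies in $o(v^{r-m})$ $r$-sets that belong to $H$ or have been used.

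A random extension of $S$ therefore meets all the requirements with probability $1-o(1)$, so the process continues. The case $l=r-1$ gives sparseness. ∎

**LEMMA 3.** *Fix $q>r\ge1$ and $\mu\ge1$. If $X\ge0$ is a $q$-divisible $r$-graph and $X-\mu$ is sparse, then $X$ has a $q$-decomposition.*

**PROOF.** Let $H$ be the support of $X-\mu$. By (5) with $M=q!$, there is a thin $Y\ge0$ such that $1-H+Y$ is $q$-divisible. Extend the sets of $Y$ by Lemma 2, avoiding $H$ and the support of $Y$, and let $R$ be the family of new $r$-sets. Then $G=1-H-R$ is simple and $q$-divisible, and its complement is sparse. By Theorem A it has $\mu-1$ pairwise disjoint $q$-decompositions.

There remains $X'=X-(\mu-1)G$. It is nonnegative and $q$-divisible, and $X'-1$ is sparse. Apply Lemma 2 to $\max(X'-1,0)$, avoiding the $r$-sets where $X'\ne1$ and the $q$-sets already used. Subtracting the extensions from $X'$ leaves a $q$-divisible simple graph with sparse complement. Theorem A decomposes it without repeating any earlier $q$-set. ∎

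**4.** Lemma 3 will solve (2) when $e_i>0$. When $e_i=0$, the right side of (2) is thin and need not have a nonnegative solution. We must then construct a whole tower at once.

Fix $0\le j<s\le t$. For $j<i\le s$, put $\pi_i=(k-j-1)\cdots(k-i+1)$, so that $\pi_{j+1}=1$. If a tower has base $W$ and $|U|=l\le j$, then (1) gives
$$d_{X_i}(U)=\pi_i\,\frac{(j-l)!}{(i-l)!}\,d_W(U).\tag{6}$$
Call a $j$-graph $W$ *suitable* if all the right sides of (6) are integers. This says that $d_W(U)$ is divisible by a certain positive integer $\delta_l$ whenever $|U|=l$. Each $\delta_l$ divides $t!$.

**LEMMA 4.** *A suitable $W$ on $n\ge2t$ points is the base of a tower whose top is bounded in absolute value by $c\,\pi_s\max|W|$, where $c$ depends only on $n$.*

**PROOF.** By Theorem B, solve $\partial X_{j+1}=W$, and then $\partial X_{i+1}=(k-i)X_i$ for $i=j+1,\dots,s-1$. The divisibility required at sets of at most $j$ points is suitability. If $j<|U|=l\le i$, then (1) gives
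$$\frac{(k-i)\,d_{X_i}(U)}{i+1-l}=\binom{k-l}{i+1-l}X_l(U),$$
so the divisibility required at $U$ is automatic. At each step use a fixed linear right inverse of $\partial$ on its image lattice. This gives the bound. ∎

Each $s$-set $T$ supports a nonnegative *elementary tower*, in which $X_i$ equals $\pi_i(s-i)!$ on the $i$-subsets of $T$. Its top is $\pi_s$ on $T$, and its base is $(s-j)!$ on the $j$-subsets of $T$. The base does not involve $k$. This is the reason $E$ can be independent of $k$.

**LEMMA 5.** *Let $j\ge1$ and $n\ge2t$. For each standard $U$ with $u=|U|<j$, let $\Lambda_U$ be a $(j-u)$-graph on $N_U$ with $|\Lambda_U|\le B$ and $\delta_{u+|T|}\mid d_{\Lambda_U}(T)$ for all $T$. For every $M$ there is a nonnegative tower whose base $P$ is congruent modulo $M$ to $\sum U*\Lambda_U$. The degrees of $(j-1)$-sets in $P$ are bounded in terms of $t,n,B,M$ alone.*

**PROOF.** Each $\Lambda_U$ is suitable for the parameters $k-u$, $j-u$, $s-u$. Take the tower of Lemma 4 over it, and apply $U*$ to every term. The result is a tower with base $U*\Lambda_U$, supported on sets carried by $U$, whose top is at least $-cB\pi_s$.

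On each $s$-set carried by $U$, add $M\lceil cB\rceil$ copies of the elementary tower. This makes the tower nonnegative and does not change its base modulo $M$. Now sum over $U$ and use (3). ∎

**LEMMA 6.** *There is $E=E(t)$ such that the following holds for every fixed $e\ge E$. If $W=e+Y$ is suitable, where $Y\ge0$ is thin (and $Y=0$ if $j=0$), then $W$ is the base of a nonnegative tower.*

**PROOF.** Choose $g\ge2t$ with $(t!)^2\mid g-j+1$, and write $\delta=\delta_j$. Then $t!$ divides $\binom{g-l}{j-l}$ for $l<j$. So every constant $j$-graph on $g$ points whose value is a multiple of $\delta$ is suitable.

The sum of all elementary towers on these points has the constant base $m_0=(s-j)!\binom{g-j}{s-j}$, a multiple of $\delta$. Given a large multiple $m$ of $\delta$, apply Lemma 4 to its residue modulo $m_0$, and add $\lfloor m/m_0\rfloor$ copies of this sum. We obtain an integer $b\ge1$, independent of $k$, with the following property:

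(7) *Every multiple of $\delta$ that is at least $b$ is the constant base of a nonnegative tower on $g$ points.*

This settles the case $j=0$.

Let $j\ge1$ and $M=t!\,b\,g!$. Apply Lemma 1 to $W$, with $A=\mathbb Z/M$ and $A_l=\delta_lA$, and lift the $\Lambda_U$ to integers in $[0,M)$. Lemma 5 gives a nonnegative tower whose base $P$ is thin and has values bounded in terms of $t$. Moreover $W-P$ has degree divisible by $M$ at every set of fewer than $j$ points.

All values of $W$ and $P$ are multiples of $\delta$. So is $e$, since $Y$ vanishes somewhere. Put $W'=(W-P)/\delta$ and $\mu=e/\delta$. Then $W'-\mu$ is thin and is bounded below in terms of $t$. The degrees of $W'$ at sets of fewer than $j$ points are multiples of $b\,g!$.

We next write $W'=bG_1+(b+1)G_2$ with $G_1$ and $G_2$ decomposable. Choose $\mu_2\equiv\mu\pmod b$ with $1\le\mu_2\le b$. Let $R$, with values in $[0,b)$, be the residue of $W'-\mu$ modulo $b$; it is thin. Apply (5) to $(W'-\mu_2-R)/b$ with modulus $g!$, obtaining a thin $h$ with values in $[0,g!)$. Put
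$$G_2=\mu_2+R+bh,\qquad G_1=\frac{W'-(b+1)G_2}{b}.$$
Since $G_2\equiv W'\pmod b$, the graph $G_1$ is integral. At sets of fewer than $j$ points, the degrees of $G_2$ are multiples of $b\,g!$, and hence those of $G_1$ are multiples of $g!$. So both graphs are $g$-divisible. Each differs from a constant by a thin graph.

The values of $G_2$ are positive and bounded in terms of $t$. Therefore $G_1$ is positive too, once $e$ exceeds a number depending only on $t$. By Lemma 3, both graphs have $g$-decompositions. Using (7), place a nonnegative tower with base $\delta b$ on each $g$-set of the first, and one with base $\delta(b+1)$ on each $g$-set of the second. Together with the tower over $P$, they have base $W$. ∎

**5. PROOF OF THEOREM 1.** We prove slightly more. Let $L_0,\dots,L_t=\alpha$ be any integers whose remainders are nonnegative and bounded. Suppose that each positive remainder has gap 1 or is at least $E$. We construct an $\alpha$-cover with $L_0$ blocks.

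We seek nonnegative $X_0=0,X_1,\dots,X_t$ satisfying (2). By induction in (2), all such $X_i$ with $i\ge1$ are thin. Put $Z_i=L_i+X_i$. If (2) holds for $i<m$, then (1) gives
$$d_{Z_m}(U)=\binom{k-l}{m-l}Z_l(U)\qquad(|U|=l\le m).\tag{8}$$

Begin by putting $X_i=0$ for all $i$ up to and including the first index with a positive remainder, or for all $i$ if there is none. Suppose that $X_0,\dots,X_j$ have been chosen and that $e_j>0$. Let $s-j$ be the gap at $j$. We need a nonnegative tower from $j$ to $s$ with base
$$W=e_j+(k-j)X_j=(k-j)Z_j-(v-j)L_{j+1}.$$
The remainders strictly between $j$ and $s$ vanish, so for $j<i\le s$,
$$\pi_iL_{j+1}=(v-j-1)\cdots(v-i+1)L_i .$$
Together with (8), this gives, for $|U|=l\le j$,
$$\pi_i\,\frac{(j-l)!}{(i-l)!}\,d_W(U)=\binom{k-l}{i-l}Z_l(U)-\binom{v-l}{i-l}L_i .\tag{9}$$
Hence $W$ is suitable. This calculation does not use $e_j>0$.

If the gap is at least 2, Lemma 6 supplies the tower. If the gap is 1 and $j=0$, let $X_1$ be any set of $e_0$ points. If the gap is 1 and $j\ge1$, suitability says that $W$ is $(j+1)$-divisible, and Lemma 3 supplies a simple $X_{j+1}$ with $\partial X_{j+1}=W$.

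Continuing, we reach $X_t$. By (8), $Z_t=\alpha+X_t$ is $k$-divisible, so Lemma 3 gives it a $k$-decomposition. This is an $\alpha$-cover, and by (8) it has $Z_0=L_0$ blocks. ∎

**6.** For packings, define $L_t'=\alpha$, and let $L_j'$ be the greatest integer for which the remainder
$$e_j'=(v-j)L'_{j+1}-(k-j)L'_j$$
is either zero or at least the gap. Gaps and critical remainders are defined from the $e'_i$ as before. When all gaps are 1, $L_0'$ is Johnson's bound.

**THEOREM 2.** *Always $D_\alpha(v,k,t)\le L_0'$. Equality holds for every sufficiently large $v$ such that no $e_j'$ is critical and $k-t+1$ does not divide $\alpha(v-t+1)$.*

**PROOF.** Put $X_i=L_i'-Z_i$. Then (2) holds with $e_i'$ in place of $e_i$, and the proof in §2 gives $X_0\ge0$.

The construction of §5 also applies, the right side of (9) merely changing sign. We need in addition that $Z_t=\alpha-X_t$ be nonnegative. The last hypothesis says that $e'_{t-1}>0$. So the last step has gap 1, and the graph $X_t$ that it produces is simple. ∎

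For example, take $k=5$, $t=4$, $\alpha=1$ and $v=6m$. Then $e_3'=e_2'=1$, and $L_2'=6m^2-6m+1$ is odd, so $e_1'\ne0$. Thus codes of weight 5 and distance 4 attain Johnson's bound at every large length divisible by 6.

**COROLLARY 1.** *Fix $t$ and $\alpha$. The set of orders $v$ for which $C_\alpha(v,k,t)$ equals Schönheim's bound and $D_\alpha(v,k,t)$ equals Johnson's bound has lower density tending to 1 as $k\to\infty$.*

**PROOF.** We treat covers; packings differ only in signs. It suffices to show that, for $1\le i<t$, the density of orders with $e_i=0$ tends to zero.

Put $Q_i=(k-i)\cdots(k-t+1)$ and $Q_t=1$. Then
$$Q_iL_i=(v-i)\,Q_{i+1}L_{i+1}+Q_{i+1}e_i .$$
By downward induction, $e_i$ depends only on $v$ modulo $Q_i$. On each class modulo $Q_i$, the number $Q_iL_i$ is an integer polynomial in $v$ of degree $t-i$ with leading coefficient $\alpha$.

Consider a class $v=v_0+Q_{i+1}y$. If $e_i=0$, then $k-i$ divides $(v-i)Q_{i+1}L_{i+1}$. This is an integer polynomial in $y$ of degree $d=t-i$ with leading coefficient $a=\alpha Q_{i+1}^d$. Since $\gcd(k-i,k-m)$ divides $m-i$, the number $\gcd(k-i,a)$ is bounded independently of $k$.

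If $y_0,\dots,y_d$ are distinct integers at which the polynomial vanishes modulo $k-i$, Vandermonde's determinant shows that $k-i$ divides $a\prod_{p<q}(y_p-y_q)$. So an interval containing $d+1$ such integers has length tending to infinity with $k$, uniformly in $v_0$. ∎

The proof also shows that the critical orders form a union of classes modulo $Q_0$, and that $L_0$ is a polynomial on each class modulo $Q_0$.

**7.** We return to covers and now allow critical remainders. For any integers $L_i$ with bounded remainders,
$$L_0=L_j\binom vj\Big/\binom kj+O(v^{j-1}).\tag{10}$$

**THEOREM 3.** *For fixed $k>t\ge3$ and $\alpha\ge1$, and all $v$,*
$$C_\alpha(v,k,t)=L_0+O(v^{t-3}).$$

**PROOF.** Put $j=t-2$. Keep $L_t$, $L_{t-1}$ and $L_j$, but redefine $L_{j-1},\dots,L_0$ in turn as the least integers whose remainders are at least $E$. By (10), this changes $L_0$ by $O(v^{t-3})$. The construction of §5 now applies, unless $e_{t-1}=0$ and $e=e_j$ is positive. Assume we are in this remaining case. Then $e\ge2$, since the gap at $j$ is 2.

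Put $a=k-j$ and consider towers from $j$ to $t$. The construction still reaches a thin $j$-graph $X^\circ$, such that $L_j+X^\circ$ is $k$-divisible and $e+aX^\circ$ is suitable. Evaluating suitability at a $j$-set where $X^\circ$ vanishes shows that $e(k-t+1)$ is even.

The elementary tower on $t$ points has constant base 2. If $k-t+1$ is even, the constants $X_{t-1}=1$ and $X_t=(k-t+1)/2$ form a tower on $t+1$ points with base 3. Therefore:

(11) *If a $j$-graph $G$ has both a $t$-decomposition and a $(t+1)$-decomposition, then $eG$ is the base of a nonnegative tower.*

Let $M=k!$. Apply Lemma 1 to the pair $(1,X^\circ)$, regarded as a $j$-graph with values in $A=(\mathbb Z/M)^2$, with
$$A_l=\{(x,y):\ \delta_l\mid ex+ay\}.$$
Lift each $\Lambda_U$ to a pair $(\Lambda_U',\Lambda_U'')$ of integer graphs with values in $[0,M)$. Put $h=\sum U*\Lambda_U'$ and $Y=\sum U*\Lambda_U''$. These graphs are thin. At sets of fewer than $j$ points, their degrees agree modulo $M$ with those of $1$ and $X^\circ$ respectively.

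Lemma 5, applied to the graphs $e\Lambda'_U+a\Lambda_U''$, gives a nonnegative tower with a thin base
$$P\equiv eh+aY\pmod{aM}.$$
Choose a thin $h^+\ge0$ with $h^+\equiv-h\pmod{aM}$. Then $G=1+h^+$ has degrees divisible by $M$ at all sets of fewer than $j$ points. By Lemma 3 and (11), $eG+P$ is the base of a nonnegative tower $X_{t-1},X_t$.

This base equals $e+aX_j$, where
$$X_j=(eh^++P)/a .$$
The graph $X_j$ is integral, nonnegative, thin, and congruent to $Y$ modulo $M$. Hence $Z_j=L_j+X_j$ is $k$-divisible, as $L_j+X^\circ$ is.

Equation (2) holds for $i=j$ and $i=t-1$. Put $Z_i=L_i+X_i$ for $i\ge j$. For $|U|=l$, (1) shows that $d_{Z_t}(U)/\binom{k-l}{t-l}$ equals $Z_l(U)$ if $l\ge j$, and equals $d_{Z_j}(U)/\binom{k-l}{j-l}$ if $l<j$. So $Z_t$ is $k$-divisible, and Lemma 3 decomposes it into
$$\Big(L_j\binom vj+O(v^{j-1})\Big)\Big/\binom kj$$
blocks. The theorem follows from (10). ∎

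**COROLLARY 2.** *For all $k>3$ and $\alpha\ge1$, the difference $C_\alpha(v,k,3)-L_0$ is eventually periodic in $v$. If $k\equiv1$ or $3\pmod 6$, it is eventually zero.*

**PROOF.** If $e_1$ and $e_2$ are both positive, Theorem 1 applies. Otherwise take the graphs $X_0,\dots,X_3$ of a minimum cover. By Theorem 3, $X_0$ is bounded, so the others are thin.

Adjoin $w=12k(k-1)(k-2)$ new points, which leaves the remainders unchanged. If $e_1=0$, extend the graphs by zero. If $e_1>0$, then $e_2=0$, and we also place on the new points a tower with constant base $e_1$, given by (11). Equation (2) now holds for $i=0,1$, and also for $i=2$ if $e_2=0$. If $e_2>0$, choose a new $X_3$ as in §5.

Lemma 3 yields a cover on $v+w$ points with the same $X_0$. So the difference is eventually nonincreasing on each class modulo $w$. Being a nonnegative integer, it is eventually constant there.

Now let $k\equiv1$ or $3\pmod6$. Take $X_0=0$, and let $X_1$ be a set of $e_0$ points. If $e_1=0<e_2$, then $e_0\ne1$. Let $X_2$ be $(k-1)/2$ times a cycle on these points, a cycle on two points being a double edge, and continue as in §5.

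If $e_2=0$, put $W=e_1+(k-1)X_1$. Since $k-2$ is prime to 6, equation (9) shows that the values of $W$ are even and their sum is divisible by 6. No value exceeds a third of the sum, since either $e_1>0$, or $e_0=0$, or $e_0\ge3$. List each point $x$ consecutively $W(x)/2$ times, and deal the list cyclically into triples. The elementary towers on these triples have total base $W$, and they supply $X_2$ and $X_3$. ∎

For larger $t$, a critical remainder can cost as much as Theorem 3 permits.

**THEOREM 4.** *Let $t\ge4$, $k=t+4$, $\alpha=1$ and $v-t+4\equiv48\pmod{105}$. There is $c=c(t)>0$ such that $C_1(v,k,t)\ge L_0+c\,v^{t-3}$ for all large such $v$.*

**PROOF.** First let $t=4$ and $k=8$. Then $e_3=e_2=0$ and $L_2=(v-2)(v-3)/30$. Also $(v-1)L_2\equiv2\pmod7$, so $e_1=5$. For the excess graphs of any cover, (1) and (2) give
$$d_{X_2}(x)=5+7X_1(x),\qquad d_{X_4}(x)=5\,d_{X_2}(x),\qquad d_{X_4}(xy)=15\,X_2(xy).$$
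Call $x$ *good* if $X_1(x)=0$, and call $x,y$ *neighbors* if $X_2(xy)>0$.

If $x$ is good, then $15X_2(xy)\le25$ for every $y$, so $x$ has exactly five neighbors. For any two of them, $y$ and $z$, we have $d_{X_4}(xyz)\ge15+15-25>0$. So $y$ and $z$ are neighbors of each other. If all six points were good, every set in the support of $X_4$ that meets them would lie within them. The total weight of these sets would be $6\cdot25/4$, which is not an integer.

Thus every good point has a neighbor that is not good. A point $y$ that is not good has at most $5+7X_1(y)$ neighbors, so $v\le13\sum_yX_1(y)$. Since $\sum_yX_1(y)=e_0+8X_0$ and $e_0\le7$, we get $X_0\ge v/104-1$.

For general $t$, apply this to the blocks through each $(t-4)$-set. Each such set lies in at least $L_{t-4}+(v-t+4)/104-1$ blocks. Double counting and (10) finish the proof. ∎
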